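# Generic Dimension of Solution Sets in Inverse Linear–Quadratic Differential Games with Multiplicative Noise and No Overactuated Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the ambiguity of the inverse problem for $N$-player infinite-horizon linear–quadratic (LQ) differential games with state- and control-dependent noise. The same players are observed on $E\ge1$ known plants, states and controls are measured exactly, and no player has more inputs than there are states. For all admissible true costs, almost every choice of plants, and every selection of linear feedback Nash equilibria, we compute the exact rank of the equilibrium conditions as linear equations in the cost parameters. If $E=1$ or all true weights are positive definite, this gives a closed formula for the dimension of the solution set. We obtain an explicit number of plants that generically identifies all cost matrices up to one scale factor per player. For positive definite weights, no smaller number does. For almost every plant, one arbitrarily short trajectory from a nonzero initial state suffices almost surely, so persistence of excitation need not be assumed. With at least two Wiener processes, the results also hold for almost every family of plants that differ only in their noise matrices.

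**Keywords:** Differential Games; Inverse Stochastic Differential Games; Identifiability; Multiplicative Noise.

## 1 Introduction

Stochastic differential games describe several decision-makers who steer a common uncertain system toward individual goals. The noise often grows with the state or the control effort, as in human movement [17]. The inverse problem asks which cost functions explain observed equilibrium behavior. Already for one player, its solution is generally not unique [11].

For deterministic infinite-horizon LQ games, Inga et al. [10] described all consistent costs through the kernel of a matrix built from the coupled Riccati equations. Later work added frequency-domain existence conditions [9] and descriptor dynamics [13]. Counting equations bounds the dimension of these kernels from below [13, Corollary III.5]. For finite-horizon games with additive noise, Ren and Kamgarpour [15] bound the loss incurred when identified costs are used on nearby dynamics.

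The closest work is that of Günther et al. [7], who treat state- and control-dependent noise. For one plant, one Wiener process and persistently exciting data, their Theorem 1 expresses the solution set as a product of kernels intersected with admissible cones. It does not determine the dimension of this set, when the data are exciting, or whether the ambiguity can be removed.

Removing ambiguity by changing the environment is an established idea in inverse reinforcement learning [4], [16], and Liu and Lin [14] give sharp numbers of environments for finite-state games. These results concern discrete-time models with randomized choices. In an LQ game, the coefficients of the identifying equations depend nonlinearly on the plant and on an equilibrium that may not be unique. Moreover, as shown below, counting equations can give the wrong answer.

Let $n$ be the state dimension and $m_i$ the number of inputs of player $i$. Write $\tau(k):=k(k+1)/2$, so that each player has $d:=\tau(n)+\sum_j\tau(m_j)$ cost parameters. For games with $m_j\le n$ for all $j$, this paper strengthens [7, Theorem 1] in three ways:

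- For almost every choice of $E$ plants and all their equilibria, the kernel of player $i$ has dimension exactly
$$\delta_i(E):=\max\big\{1,\ \ d-Enm_i,\ \ d+1-\tau(m_i)-E\tau(n)\big\}.\tag{1}$$
No choice of plants gives a smaller kernel.
- The cost of player $i$ is therefore generically identified up to scale from
$$E_i^\star:=\max\left\{\left\lceil\frac{d-1}{nm_i}\right\rceil,\ \left\lceil\frac{d-\tau(m_i)}{\tau(n)}\right\rceil\right\}\tag{2}$$
plants. This number is optimal when the true weights are positive definite. With at least two Wiener processes, the plants may share a generic drift.
- The excitation assumption is replaced by an exact algebraic criterion, which holds for almost every plant once a nonzero initial state is fixed.

## 2 Problem Formulation

Let $\omega_1,\dots,\omega_\ell$, $\ell\ge1$, be independent standard Wiener processes, and let $\mathcal I:=\{1,\dots,N\}$. A *plant* is a tuple of matrices $(A,B_j,C_l,D_{jl})$ defining
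$$dx=\Big(Ax+\sum_{j}B_ju_j\Big)dt+\sum_{l=1}^{\ell}\Big(C_lx+\sum_jD_{jl}u_j\Big)d\omega_l ,$$
with $x\in\mathbb R^n$, $u_j\in\mathbb R^{m_j}$ and deterministic $x(0)=x_0$. Under the strategies $u_j=-K_jx$, the closed-loop matrices are
$$A_{cl}:=A-\sum_jB_jK_j,\qquad \Gamma_l:=C_l-\sum_jD_{jl}K_j.\tag{3}$$
On the space $\mathbb S^n$ of symmetric matrices, define
$$\mathcal L_K(P):=A_{cl}^\top P+PA_{cl}+\sum_l\Gamma_l^\top P\Gamma_l .$$
The tuple $K$ is *stabilizing* if $\mathbb E\|x(t)\|^2\to0$ for all $x_0$. This holds if and only if the spectrum of $\mathcal L_K$ lies in the open left half-plane, and the decay is then exponential [5, Theorem 1.5.3]. In that case Itô's formula gives
$$\mathbb E\int_0^\infty x^\top Wx\,dt=-x_0^\top\mathcal L_K^{-1}(W)\,x_0,\qquad W\in\mathbb S^n.\tag{4}$$

Player $i$ minimizes
$$J_i=\mathbb E\int_0^\infty\Big(x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j\Big)dt .$$
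The parameter $\theta_i=(Q_i,R_{i1},\dots,R_{iN})$ belongs to the $d$-dimensional space $\mathcal V:=\mathbb S^n\times\prod_j\mathbb S^{m_j}$. As in [7], the admissible set is
$$\mathcal A_i:=\{\theta_i\in\mathcal V: Q_i\succ0,\ R_{ii}\succ0,\ R_{ij}\succeq0\text{ for }j\ne i\}.$$

**Definition 1.** A stabilizing $K$ is a *linear feedback Nash equilibrium*, or *equilibrium*, if there is no initial state at which some player $i$ can lower $J_i$ by changing $K_i$ while keeping the tuple stabilizing.

**Definition 2.** A *design* is an $E$-tuple of plants. The vector space of all designs is $\mathcal D_{\rm free}$. For $\ell\ge2$, $\mathcal D_{\rm noise}$ is the subspace of designs whose plants share $(A,B_1,\dots,B_N)$. The symbol $\mathcal D$ stands for either space, and "almost every" refers to Lebesgue measure on that space.

**Assumption 1.** The true parameters $\theta_i^\star\in\mathcal A_i$ are the same for all plants.

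**Assumption 2.** On each plant $e=1,\dots,E$, the players use an equilibrium $K^e$ of $\theta^\star$. One trajectory of the state and the controls, started from a fixed $x_0\ne0$, is observed on $[0,t_f]$ with $t_f>0$.

**Definition 3.** The *solution set* $\Theta$ consists of all $\theta\in\prod_i\mathcal A_i$ for which $K^e$ is an equilibrium on plant $e$, for every $e$.

**Problem 1.** Given the design and the trajectories, determine $\Theta$ and its dimension. Find the least $E$ for which each $\theta_i^\star$ is determined up to a positive factor.

## 3 Inverse Stochastic Differential Games

The solution has five steps. We first decide when one trajectory reveals the strategies, and then write the equilibrium conditions in kernel form. Third, we parametrize plants together with their equilibria, which reduces generic statements to the existence of one example. The fourth and main step proves that an example of maximal rank exists. The last step combines these results into the main theorem.

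### 3.1 Recovery of Equilibrium Strategies

For one plant, let $\overline X:=\int_0^{t_f}xx^\top dt$ and $\overline U_i:=\int_0^{t_f}u_ix^\top dt$. The estimator in the next lemma is that of [7].

**Lemma 1.** *Let $\mathcal U$ be the smallest subspace that contains $x_0$ and is invariant under $A_{cl},\Gamma_1,\dots,\Gamma_\ell$. Then $\operatorname{range}\overline X=\mathcal U$ almost surely. If $\mathcal U=\mathbb R^n$, then $K_i=-\overline U_i\overline X^{-1}$ almost surely.*

**Proof.** Let $\mathcal U_t:=\operatorname{span}\{x(t'):t'\le t\}$. By continuity, $\operatorname{range}\overline X=\mathcal U_{t_f}$. The closed-loop equation can be solved within $\mathcal U$, so $\mathcal U_t\subseteq\mathcal U$.

The subspaces $\mathcal U_t$ are nested, so along each path they are constant for all sufficiently small $t>0$. Since $x$ is a strong solution, this limiting subspace is measurable with respect to the germ $\sigma$-field of $\omega$. That field is trivial by Blumenthal's zero–one law [12, Section 2.7]. The limit is thus almost surely a deterministic subspace $\mathcal U'$, and the exit time $\sigma$ of $x$ from $\mathcal U'$ is almost surely positive.

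For $w\perp\mathcal U'$, the process $w^\top x(t\wedge\sigma)$ vanishes. Hence so do its quadratic variation and its drift, which gives $w^\top\Gamma_lx(t)=w^\top A_{cl}x(t)=0$ for $t<\sigma$. These states span $\mathcal U'$. Therefore $\mathcal U'$ is invariant and contains $x_0$, and $\mathcal U\subseteq\mathcal U'\subseteq\mathcal U_{t_f}\subseteq\mathcal U$. The last claim follows from $\overline U_i=-K_i\overline X$. ∎

### 3.2 Kernel Representation of Equilibrium Conditions

For a plant and a stabilizing $K$, define linear maps on $\mathcal V$ by
$$\begin{aligned}P_i(\theta_i)&:=-\mathcal L_K^{-1}\Big(Q_i+\sum_jK_j^\top R_{ij}K_j\Big),\\ M_i\theta_i&:=R_{ii}K_i-B_i^\top P_i(\theta_i)-\sum_lD_{il}^\top P_i(\theta_i)\Gamma_l\ \in\mathbb R^{m_i\times n}.\end{aligned}\tag{5}$$
By (4), $J_i=x_0^\top P_i(\theta_i)x_0$, and $P_i(\theta_i)\succ0$ for $\theta_i\in\mathcal A_i$. For $\ell=1$, the next statement is contained in [7, Lemmas 2 and 3].

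**Lemma 2.** *A stabilizing $K$ is an equilibrium of $\theta\in\prod_i\mathcal A_i$ if and only if $M_i\theta_i=0$ for all $i$.*

**Proof.** Write $P=P_i(\theta_i)$ and $Z=M_i\theta_i$. Let $K'$ be a stabilizing tuple obtained by replacing $K_i$ with $K_i+\Delta$. Expansion gives
$$\mathcal L_{K'}(P)+Q_i+\sum_jK_j'^\top R_{ij}K'_j=\Delta^\top Z+Z^\top\Delta+\Delta^\top\Big(R_{ii}+\sum_lD_{il}^\top PD_{il}\Big)\Delta=:W .$$
By (4), the change in $J_i$ is $\mathbb E\int_0^\infty x^\top Wx\,dt$, evaluated under $K'$. If $Z=0$, then $W\succeq0$. If $Z\neq0$, take $\Delta=-\varepsilon Z$ with small $\varepsilon>0$. Then $K'$ is stabilizing and $W\preceq-\varepsilon Z^\top Z$, so the cost decreases whenever $Zx_0\ne0$. ∎

For a design with equilibria $K^1,\dots,K^E$, we stack the maps (5) of the individual plants:
$$\mathcal M_i\theta_i:=(M_i^1\theta_i,\dots,M_i^E\theta_i).$$

### 3.3 Parametrization of Plants and Equilibria

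Equilibria are difficult to express in terms of the plant, but the plant is easily expressed in terms of an equilibrium. Reversing the dependence in this way is a classical device for proving generic properties of equilibria [6], [8].

Fix $\theta^\star$. To a design with equilibria, assign the coordinates
$$y=\begin{cases}\big(A_{cl}^e,\ \Gamma_l^e,\ K_j^e,\ D_{jl}^e\big)&\text{for }\mathcal D_{\rm free},\\[2pt] \big(A,\ B_j,\ \Gamma_l^e,\ K_j^e,\ (D_{jl}^e)_{l\ne2}\big)&\text{for }\mathcal D_{\rm noise}.\end{cases}$$
In both cases, $y$ lies in a vector space of dimension $\dim\mathcal D$ and determines all closed-loop matrices. Let $\mathcal O$ be the open subset on which all closed loops are mean-square stable and, for $\mathcal D_{\rm noise}$, all $\Gamma_2^e$ are invertible.

On $\mathcal O$, the matrices $P_j^\star:=P_j(\theta_j^\star)\succ0$ of each plant are rational in $y$. The equilibrium conditions of Lemma 2 read
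$$R_{jj}^\star K_j=B_j^\top P_j^\star+\sum_lD_{jl}^\top P_j^\star\Gamma_l,\qquad j\in\mathcal I.\tag{6}$$
They determine $B_j$ uniquely for $\mathcal D_{\rm free}$, and $D_{j2}$ uniquely for $\mathcal D_{\rm noise}$. The remaining matrices follow from (3). This defines a smooth rational map $\Phi:\mathcal O\to\mathcal D$, where $\Phi(y)$ is the unique design having equilibria with coordinates $y$. In particular, $\mathcal M_i$ is rational in $y\in\mathcal O$.

**Lemma 3.** *Let Assumption 1 hold.*

*(a) There is a nonempty open set of designs in $\mathcal D$ all of whose plants have an equilibrium.*

*(b) Let $\varphi$ be a rational function defined on $\mathcal O$ that is not identically zero. For almost every design, every tuple of equilibria has coordinates $y\in\mathcal O$ with $\varphi(y)\ne0$.*

**Proof.** (a) Consider $\mathcal D_{\rm free}$ with $E=1$, at the point where $A_{cl}=-I$ and all other coordinates vanish. The differential of $\Phi$ leaves $\dot D_{jl}$ unchanged and gives
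$$\dot A=\dot A_{cl},\qquad \dot C_l=\dot\Gamma_l,\qquad \dot B_j=(P_j^\star)^{-1}\dot K_j^\top R_{jj}^\star .$$
It is invertible, so all plants near the image point have an equilibrium. A neighborhood in $\mathcal D$ of $E$ copies of this plant proves (a).

(b) The zero set of $\varphi$ is null. So is its image under $\Phi$, a smooth map between spaces of equal dimension. This settles $\mathcal D_{\rm free}$, where all equilibria have coordinates in $\mathcal O$.

For $\mathcal D_{\rm noise}$, we must also exclude equilibria with singular $\Gamma_2^e$. The case just proved, with $E=1$ and $\varphi=\det\Gamma_2$, shows that the plants having such an equilibrium form a null set. The map from $\mathcal D_{\rm noise}$ to its $e$-th plant is a linear surjection, so the preimage of that set is null as well. ∎

### 3.4 Rank of the Equilibrium Conditions

Throughout this subsection, let $m_j\le n$ for all $j$. Fix a player $i$ and put
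$$m:=m_i,\quad \alpha:=\tau(n),\quad\beta:=\tau(m)-1,\quad\gamma:=\sum_{j\ne i}\tau(m_j),\quad\mu:=\min\{E\alpha,\alpha+\gamma\}.$$
Since $d-1=\alpha+\beta+\gamma$, the rank to be attained is
$$r:=d-\delta_i(E)=\min\{Enm,\ \mu+\beta\}.$$
We begin with the inequality on which the dimension count rests.

**Lemma 4.** *Let $0\le\nu_j\le m_j$, $j\ne i$, be integers, and set $\kappa:=\sum_{j\neq i}\tau(\nu_j)$ and $s:=\sum_{j\ne i}(m_j-\nu_j)$. Let $v,h,k\ge0$ and $1\le q\le m$ be integers with $h+k\le s$ and $p:=v+k\le n$. Put*
$$c:=v(s-h)+\tau(k),\qquad\chi:=p^2/n^2,\qquad\eta:=q/m .$$
*Then*
$$\eta\kappa+\tau(q)-1+\tau(v+h)+E\big[c+qn(1-\chi)\big]\ \ge\ \eta r.\tag{7}$$

**Proof.** Let $b:=\tau(v+h)+Ec$, $f:=E-1$ and $w:=s-k\ge0$. The identity $\tau(v+k)=\tau(v)+vk+\tau(k)$ and its analogue for $v+h$ give $\tau(v+h)+c\ge\tau(p)+vw$. Also $c\ge vk+\tau(k)$. Hence
$$b\ \ge\ \tau(p)+vw+f\big(vk+\tau(k)\big)\ \ge\ \tau(p)\ \ge\ \chi\alpha.\tag{8}$$
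We claim that
$$\kappa+b\ge\chi\mu.\tag{9}$$
For $E=1$, this follows from (8). Let $f\ge1$ and $\nu:=\max_j\nu_j$, with $\nu=0$ if $N=1$.

*Case $\nu+w\ge fv$.* We have $\tau(\nu)+\tau(v-1)-\nu v=\tau(\nu-v)\ge0$, because $\tau$ is nonnegative on all integers. Together with $v^2=\tau(v)+\tau(v-1)$, this gives
$$\kappa+vw\ge v(\nu+w)-\tau(v-1)\ge fv^2-\tau(v-1)\ge f\tau(v).$$
By (8), $\kappa+b\ge E\tau(p)\ge\chi E\alpha$.

*Case $\nu+w<fv$.* The sum
$$\gamma-\kappa=\sum_{j\ne i}\sum_{t=1}^{m_j-\nu_j}(\nu_j+t)$$
has $s=k+w$ terms. Its first $k$ terms total at most $k\nu+\tau(k)$, and each remaining term is at most $n$. Since $\chi\le1$ and $\chi n\le v+k$,
$$\chi(\gamma-\kappa)\le k(\nu+w)+\tau(k)+vw\le f\big(vk+\tau(k)\big)+vw\le b-\tau(p).$$
Thus $\kappa+b\ge\chi(\alpha+\gamma)$, and (9) is proved.

Next, $m\le n$ implies $m^2\le\alpha+\beta$. Hence $\tau(m)-\tau(q)\le(m-q)m\le(1-\eta)(\alpha+\beta)$, which rearranges to
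$$(1-\eta)\alpha+\tau(q)-1\ge\eta\beta.\tag{10}$$
By (8)–(10), the left side of (7) satisfies
$$\begin{aligned}&\eta(\kappa+b)+(1-\eta)b+\tau(q)-1+\eta(1-\chi)Enm\\&\quad\ge\chi\big[\eta\mu+(1-\eta)\alpha+\tau(q)-1\big]+\eta(1-\chi)Enm\\&\quad\ge\eta\big[\chi(\mu+\beta)+(1-\chi)Enm\big]\ \ge\ \eta r.\qquad∎\end{aligned}$$

Write the elements of $\mathcal V$ as $\vartheta=(Q,R,\bar R)$, where $R=R_{ii}$ and $\bar R=\operatorname{blkdiag}(R_{ij})_{j\ne i}$. Let $\Xi$ be the space of tuples $\xi=(G,H,S,L)$ with $G,H\in\mathbb R^{m\times n}$, $S\in\mathbb R^{n\times n}$ and $L\in\mathbb R^{(\sum_{j\ne i}m_j)\times n}$. Define
$$\mathcal N_\xi\vartheta:=(RG-GT)+(RH-HT)S,\qquad T:=Q+L^\top\bar RL.\tag{11}$$
Lemma 6 will exhibit this map as a limit of $M_i$. We bound its rank by counting the dimension of an incidence set, a standard technique for generic injectivity (see, e.g., [2]).

All sets in the count are semialgebraic. We use the following standard facts; see [3, Sections 2.8 and 9.3] for (F1), and compare [1] for (F3).

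- **(F1)** The dimension of a finite union is the largest dimension of its members. If all fibers of a semialgebraic map $X\to Y$ have dimension at most $k$, then $\dim X\le\dim Y+k$. If the map is onto and all fibers have dimension at least $k$, then $\dim X\ge\dim Y+k$.
- **(F2)** The linear maps $\mathbb R^{q}\to\mathbb R^{q'}$ with kernel of dimension $u$, if there are any, form a set of codimension $u(q'-q+u)$.
- **(F3)** For fixed distinct numbers $\lambda_a$, the symmetric matrices $X$ with $\dim\ker(X-\lambda_aI)=g_a$ for all $a$, if there are any, form a manifold of codimension $\sum_a\tau(g_a)$. Its normal space consists of the sums $\sum_aX_a$ of symmetric matrices with $\operatorname{range}X_a\subseteq\ker(X-\lambda_aI)$.

In (F2) and (F3), Schur complements provide local defining equations.

**Lemma 5.** *There are $\xi_1,\dots,\xi_E\in\Xi$ such that $\vartheta\mapsto(\mathcal N_{\xi_1}\vartheta,\dots,\mathcal N_{\xi_E}\vartheta)$ has rank at least $r$.*

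**Proof.** Let
$$\mathcal Z:=\{(\vartheta,\xi_1,\dots,\xi_E):\mathcal N_{\xi_e}\vartheta=0\text{ for all }e\}\subseteq\mathcal V\times\Xi^E.$$
If the rank were always below $r$, projecting onto $\Xi^E$ would give $\operatorname{codim}\mathcal Z<r$ by (F1). We prove $\operatorname{codim}\mathcal Z\ge r$ by projecting onto $\mathcal V$. The fiber over $\vartheta$ is the $E$-th Cartesian power of $\mathcal Z_\vartheta:=\{\xi:\mathcal N_\xi\vartheta=0\}$.

*Step 1: Strata of costs.* Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $R$, with eigenspaces $U_a$ of dimensions $q_a$. Let $V_a':=\ker(Q-\lambda_aI)$, $g_a:=\dim V_a'$ and $\nu_j:=\dim\ker R_{ij}$ for $j\ne i$. Define $\kappa$ and $s=\operatorname{rank}\bar R$ as in Lemma 4.

These integers partition $\mathcal V$ into finitely many strata. Apply (F3) to $R$, to $Q$ and to the blocks of $\bar R$, and allow one free parameter for each $\lambda_a$. A stratum then has codimension at least
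$$\kappa+\sum_a\big[\tau(q_a)-1+\tau(g_a)\big].\tag{12}$$

*Step 2: Strata of $L$.* Fix $\vartheta$. Only the projection of the columns of $L$ onto $\operatorname{range}\bar R$ enters (11). To compute codimensions, we may therefore take $\bar R$ invertible of size $s$ and $L\in\mathbb R^{s\times n}$. Put
$$V_a:=\ker(T-\lambda_aI),\qquad W_a:=V_a\cap\ker L=V_a'\cap\ker L,$$
$$p_a:=\dim V_a,\qquad v_a:=\dim W_a,\qquad h_a:=g_a-v_a,\qquad k_a:=p_a-v_a.$$
For $z\in V_a$ and $z'\in V_a'$, we have $(Lz')^\top\bar R(Lz)=z'^\top(T-Q)z=0$. So $LV_a$ and $LV_a'$, of dimensions $k_a$ and $h_a$, are orthogonal for a nondegenerate form on $\mathbb R^s$. Hence
$$h_a+k_a\le s.\tag{13}$$

We claim that the matrices $L$ with prescribed $(p_a,v_a)_a$ form a set of codimension at least
$$\sum_ac_a,\qquad c_a:=v_a(s-h_a)+\tau(k_a).\tag{14}$$
The subspaces $W_a\subseteq V_a'$ range over Grassmannians of total dimension $\sum_av_ah_a$. Fix them, and let $W$ be their orthogonal sum. The condition $L|_W=0$ defines a linear space of codimension $s\sum_av_a$.

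On this linear space, $T$ leaves $W^\perp$ invariant. At each $L$ under consideration, $T|_{W^\perp}$ has the eigenspaces $V_a\cap W^\perp$ of dimensions $k_a$. We check that $L\mapsto T|_{W^\perp}$ is transversal there to the corresponding manifold in (F3). Suppose a normal vector $X=\sum_aX_a$ is orthogonal to every variation $\dot L^\top\bar RL+L^\top\bar R\dot L$. Then $\bar RLX=0$, and orthogonality of the $V_a$ gives $LX_a=0$ for each $a$. Thus $\operatorname{range}X_a\subseteq W_a\cap W^\perp=\{0\}$, so $X=0$.

Transversality adds $\sum_a\tau(k_a)$ to the codimension. Subtracting the dimension of the Grassmannians gives (14).

*Step 3: The variables $G,H,S$.* Fix $\vartheta$ and $L$, and let
$$u_a:=\dim\{z\in U_a:H^\top z\in V_a\}.$$
The maps $U_a\to\mathbb R^n/V_a$ induced by $H^\top$ can be prescribed independently. By (F2), fixing $(u_a)_a$ restricts $H$ to a set of codimension $\sum_au_a(n-p_a-q_a+u_a)$.

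For fixed $H$, the expression (11) is linear in $(G,S)$. A matrix $Y\in\mathbb R^{m\times n}$ is orthogonal to the range of this linear map exactly when
$$RY=YT,\qquad(H^\top R-TH^\top)Y=0.$$
The first equation says that $Y=\sum_aY_a$, where $Y_a$ has its columns in $U_a$ and its rows in $V_a$. The second then says that $(\lambda_aI-T)H^\top Y_a=0$ for each $a$. The linear map therefore has rank $nm-\sum_au_ap_a$.

Consequently, the solutions $(G,H,S)$ with given $(u_a)_a$ have codimension at least
$$nm-\sum_a\big[2p_au_a-u_a^2-(n-q_a)u_a\big].$$
For $0\le u\le q\le n$ with $q\ge1$, the arithmetic–geometric mean inequality gives
$$2pu\le\frac{qp^2}{n}+\frac{nu^2}{q}\le\frac{qp^2}{n}+u^2+(n-q)u .$$
Since $\sum_aq_a=m$, the set of all solutions $(G,H,S)$ has codimension at least
$$\sum_aq_an\,(1-p_a^2/n^2).\tag{15}$$

*Step 4: Summation.* By (F1), $\operatorname{codim}\mathcal Z_\vartheta$ is at least the minimum of the sum of (14) and (15) over all $(p_a,v_a)_a$ that occur. Together with (12), this shows that $\operatorname{codim}\mathcal Z$ is at least the minimum, over all integer data that occur, of
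$$\sum_a\Big\{\frac{q_a}{m}\kappa+\tau(q_a)-1+\tau(v_a+h_a)+E\big[c_a+q_an(1-p_a^2/n^2)\big]\Big\}.$$
By (13), Lemma 4 applies to each summand. The sum is therefore at least $\sum_a(q_a/m)\,r=r$. ∎

**Lemma 6.** *Let Assumption 1 hold. For either design space, there is $y\in\mathcal O$ with $\operatorname{rank}\mathcal M_i(y)\ge r$.*

**Proof.** Linear changes of the coordinates $x$ and $u_i$ preserve $\mathcal D$, $\mathcal O$ and the rank. We may thus assume $Q_i^\star=I$ and $R_{ii}^\star=I$.

Take $\xi_e=(G,H,S,L)$ from Lemma 5. For plant $e$, set
$$K_i=\varepsilon(G+HS),\qquad(K_j)_{j\ne i}=\varepsilon L,\qquad\Gamma_1=\varepsilon S,\qquad D_{i1}=H^\top,$$
where the gains $K_j$, $j\ne i$, are stacked vertically. For $\mathcal D_{\rm free}$, set $A_{cl}=-I/2$. For $\mathcal D_{\rm noise}$, set $A=-I$ and $\Gamma_2=I$. All other coordinates are zero. In both cases
$$\mathcal L_K(P)=-P+\varepsilon^2S^\top PS,$$
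so $y\in\mathcal O$ for small $\varepsilon$, and $P_i^\star\to I$ as $\varepsilon\to0$.

Let $\widetilde B$ denote $B_i$ in the first case and $D_{i2}$ in the second. Equation (6) gives
$$\varepsilon^{-1}\widetilde B^\top=(G+HS-HP_i^\star S)(P_i^\star)^{-1}\to G.$$
For $\vartheta_\varepsilon:=(Q,R,\varepsilon^{-2}\bar R)$, we have $P:=P_i(\vartheta_\varepsilon)\to Q+L^\top\bar RL=T$. Hence
$$\varepsilon^{-1}M_i^e\vartheta_\varepsilon=R(G+HS)-\varepsilon^{-1}\widetilde B^\top P-HPS\ \to\ \mathcal N_{\xi_e}\vartheta .$$
The rescaling $\vartheta\mapsto\vartheta_\varepsilon$ is invertible and does not depend on $e$. Since rank is lower semicontinuous, $\operatorname{rank}\mathcal M_i\ge r$ for small $\varepsilon>0$. ∎

### 3.5 Solution Sets and Their Dimension

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta_i(E)$ be given by (1).*

*(a) For every design and every choice of equilibria,*
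$$\Theta=\prod_{i\in\mathcal I}\Theta_i,\qquad\Theta_i=\ker\mathcal M_i\cap\mathcal A_i,\qquad\dim\ker\mathcal M_i\ge\delta_i(E).$$
*If $E=1$, or if $R_{ij}^\star\succ0$ for all $j$, then $\dim\Theta_i=\dim\ker\mathcal M_i$.*

*(b) Suppose that $m_j\le n$ for all $j$. Let $\mathcal D=\mathcal D_{\rm free}$ with $\ell\ge1$, or $\mathcal D=\mathcal D_{\rm noise}$ with $\ell\ge2$. There is a null subset of $\mathcal D$, depending on $\theta^\star$ and $x_0$, outside which the following holds for every choice of equilibria. For every $t_f>0$, the estimator of Lemma 1 recovers $K^1,\dots,K^E$ almost surely, and*
$$\dim\ker\mathcal M_i=\delta_i(E)\qquad\text{for all }i\in\mathcal I .$$

**Proof.** (a) The product formula follows from Lemma 2. Since $0\ne\theta_i^\star\in\ker\mathcal M_i$, the rank of $\mathcal M_i$ is at most $d-1$. It is also at most $Enm_i$, the dimension of the target space.

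On $\mathcal V_0:=\{\theta_i:R_{ii}=0\}$, each $M_i^e$ factors through $\mathbb S^n$ by (5). So $\mathcal M_i$ has rank at most $E\tau(n)$ on $\mathcal V_0\oplus\mathbb R\theta_i^\star$, a subspace of codimension $\tau(m_i)-1$. Therefore
$$\operatorname{rank}\mathcal M_i\le E\tau(n)+\tau(m_i)-1.$$
These three bounds give $\dim\ker\mathcal M_i\ge\delta_i(E)$.

The convex set $\Theta_i$ has the dimension of the kernel whenever the kernel meets the interior of $\mathcal A_i$. If all $R_{ij}^\star\succ0$, then $\theta_i^\star$ is such a point. If $E=1$, replace $R_{ij}^\star$ by $R_{ij}^\star+\varepsilon I$ for $j\ne i$, and $Q_i^\star$ by $Q_i^\star-\varepsilon\sum_{j\ne i}K_j^\top K_j$. This leaves both expressions in (5) unchanged and gives an interior point for small $\varepsilon>0$.

(b) By Lemma 6, each $\mathcal M_i$ has a minor $\varphi_i(y)$ of order $d-\delta_i(E)$ that is a nonzero rational function. Since $x_0\ne0$ and $\Gamma_1^e$ is a free coordinate,
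$$\psi_e(y):=\det\big[x_0,\ \Gamma_1^ex_0,\ \dots,\ (\Gamma_1^e)^{n-1}x_0\big]$$
is a nonzero polynomial. Apply Lemma 3(b) to $\prod_i\varphi_i\prod_e\psi_e$. Outside a null set of designs, all factors are nonzero at every tuple of equilibria. From $\psi_e\neq0$ and Lemma 1, we recover $K^e$. From $\varphi_i\ne0$, we get $\dim\ker\mathcal M_i\le\delta_i(E)$, and (a) gives equality. ∎

For $E=\ell=1$, the product formula in (a) is [7, Theorem 1]. In that setting, if all $m_j\le n$, Theorem 1 adds that for almost every plant the excitation assumption is unnecessary and $\dim\Theta_i=d-nm_i$. Here we used $\tau(n)+\tau(m_i)-nm_i\ge1$ to evaluate $\delta_i(1)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $E_i^\star$ be given by (2).*

*(a) In the setting of Theorem 1(b), if $E\ge E_i^\star$, then $\Theta_i=\{c\,\theta_i^\star:c>0\}$ for almost every design and every choice of equilibria.*

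*(b) If $E<E_i^\star$ and $R_{ij}^\star\succ0$ for all $j$, then $\dim\Theta_i\ge2$ for every design and every choice of equilibria.*

**Proof.** By (1), $\delta_i(E)=1$ if and only if $E\ge E_i^\star$. Both claims follow from Theorem 1. ∎

Any ambiguity beyond scaling matters when the identified costs are used on a new plant.

**Corollary 2.** *Let $m_j\le n$ for all $j$. Let $\theta^\star$ and $\hat\theta$ be admissible, with $\hat\theta_i$ not proportional to $\theta_i^\star$ for some $i$. Then, for almost every plant, the two games have no equilibrium in common.*

**Proof.** Use the coordinates of Section 3.3 for $\theta^\star$ and one plant. If the rational map $y\mapsto M_i(y)\hat\theta_i$ vanished identically, then $\hat\theta_i$ and $\theta_i^\star$ would both lie in $\ker\mathcal M_i$ for all designs and equilibria. This contradicts Lemma 6 with $E=E_i^\star$. Apply Lemma 3(b) to a nonzero entry of the map, and then Lemma 2. ∎

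**Remark 1.** Control-dependent noise can reduce the number of plants required. Let $m_i\le n$ and $D_{il}=0$ for all $l$ and all plants. Then $M_i^e\mathcal V_0$ lies in $\{(B_i^e)^\top P:P\in\mathbb S^n\}$, which has dimension at most $nm_i-\tau(m_i-1)$. The proof of Theorem 1(a) now gives
$$\operatorname{rank}\mathcal M_i\le E\big(nm_i-\tau(m_i-1)\big)+\tau(m_i)-1 .$$
Take $n=4$ and five players with two inputs each and positive definite weights. Identification requires rank $24$, so at least four such plants are needed. With control-dependent noise, three generic plants suffice.

**Remark 2.** The restriction on the input dimensions cannot simply be omitted. For $n=N=1$, $m_1=3$ and $E=2$, formula (1) gives $1$. However, there is $w\ne0$ with $w^\top K^1=w^\top K^2=0$, and $(Q,R)=(0,ww^\top)$ is a second kernel direction.

**Remark 3.** Theorem 1 does not assert that every plant has an equilibrium. By Lemma 3(a), Assumption 2 can be met on a nonempty open set of designs, so the generic statements are not vacuous.

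## 4 Example

Consider the scalar two-player game of [7], with $A=B_1=B_2=1$, $\ell=1$ and
$$\theta_1^\star=(Q_1,R_{11},R_{12})=(2,1,\tfrac12),\qquad\theta_2^\star=(Q_2,R_{21},R_{22})=(\tfrac32,\tfrac12,1).$$
Here $d=3$, $\delta_i(1)=2$ and $E_i^\star=2$. We keep the drift and choose two sets of noise coefficients.

| $e$ | $(C_1,D_{11},D_{21})$ | $K^e$ | $(A_{cl},\Gamma_1)$ | $(P_1^\star,P_2^\star)$ |
|---|---|---|---|---|
| 1 | $(8/21,\ 5/7,\ 2/3)$ | $(1,1)$ | $(-1,-1)$ | $(7/2,\ 3)$ |
| 2 | $(-31/30,\ 1/4,\ 7/30)$ | $(2,2)$ | $(-3,-2)$ | $(4,\ 15/4)$ |

Both rows satisfy $2A_{cl}+\Gamma_1^2<0$ and (6), so the gains are equilibria. Up to scaling of the rows, (5) gives
$$\mathcal M_1=\begin{bmatrix}-2&5&-2\\-1&4&-4\end{bmatrix},\qquad\mathcal M_2=\begin{bmatrix}-1&-1&2\\-2&-8&7\end{bmatrix}.$$
Each plant alone leaves a plane of candidates for each player. The two planes meet exactly in the line through $\theta_i^\star$.

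The next table evaluates (1) and (2) for larger games in which every player has $m$ inputs.

| $(n,N,m)$ | $d$ | $\delta_i(1),\delta_i(2),\dots$ | $E_i^\star$ |
|---|---|---|---|
| $(4,2,1)$ | 12 | 8, 4, 1 | 3 |
| $(4,5,2)$ | 25 | 17, 9, 1 | 3 |
| $(2,6,2)$ | 21 | 17, 13, 10, 7, 4, 1 | 6 |

In the last row, five plants supply $20=d-1$ equations, yet they always leave a kernel of dimension at least four.

## 5 Conclusion

For games in which no player has more inputs than states, we determined the generic rank of the inverse equilibrium conditions for any number of players, plants and Wiener processes. For positive definite weights, this gives the generic dimension of the solution set and the least number of plants that identifies the costs up to scale. Generically, one short noise-driven trajectory per plant, measured exactly, provides the required data. We have not settled whether the same count holds in general for a common drift and a single Wiener process, or how measurement errors affect the recovery.
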